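\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bF{\mathbf{F}}\def\bG{\mathbf{G}}\def\bI{\mathbf{I}}\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}\def\bP{\mathbf{P}}\def\bQ{\mathbf{Q}}\def\bS{\mathbf{S}}
\def\bT{\mathbf{T}}\def\bV{\mathbf{V}}\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}\def\ba{\mathbf{a}}\def\bc{\mathbf{c}}\def\bu{\mathbf{u}}
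\def\be{\mathbf{e}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}\def\bz{\mathbf{z}}

\begin{document}
\title{The Streaming Complexity of Socially Fair Low-Rank Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Socially fair low-rank approximation asks for a $k$-dimensional subspace of $\mathbb{R}^d$ that minimizes the largest reconstruction error among $\ell$ groups. Song, Vakilian, Woodruff, and Zhou asked what can be achieved when the data arrives in a stream. We show that the one-pass space complexity is a step function of the approximation factor $\alpha$, with a step at the square root of each integer. For constant $\alpha$ with $\sqrt h<\alpha<\sqrt{h+1}$, where $h\le k$ is an integer and $d/k$ is sufficiently large, the space needed is
\[\widetilde\Theta\big(\ell+d\,\ell^{1/h}\big)\]
bits, up to factors polynomial in $k$ and in the logarithm of the input size. The second term is in fact $kd\,\ell^{1/h}$ up to logarithmic factors alone, and its lower bound holds even if the output may have dimension $\Omega(d)$. A second pass removes the trade-off: it gives a $(1+\eps)$-approximation in $\tO(\ell+d)$ bits, which is optimal for any constant number of passes.
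\end{abstract}

\section{Introduction}
Low-rank approximation is a standard way to compress a dataset before learning from it. A subspace that fits the data well on average can fit one sub-population badly~\cite{STM18}. The socially fair version of the problem therefore judges a subspace by its worst group. The input consists of matrices $\bA^{(1)},\ldots,\bA^{(\ell)}$ with $d$ columns each, and a rank parameter $1\le k\le d$. Writing $\bP_V$ for the orthogonal projection onto a subspace $V$, define
\[\cost(\bC,V)=\|\bC-\bC\bP_V\|_F^2,\qquad \OPT=\min_{\dim V\le k}\ \max_{i\in[\ell]}\cost(\bA^{(i)},V).\]
As in Song, Vakilian, Woodruff, and Zhou~\cite{SVWZ24}, approximation factors refer to the unsquared norm. Thus $V$ is an \emph{$\alpha$-approximation} if $\max_i\cost(\bA^{(i)},V)\le\alpha^2\OPT$.

\paragraph{Fairness in data streams.}
The algorithms of \cite{SVWZ24} hold the whole input in memory, and that paper closes by asking about streaming and distributed inputs. For one group, $O(kd/\eps)$ words suffice for a $(1+\eps)$-approximation in one pass over the rows~\cite{GLPW16}. This gives two immediate solutions for $\ell$ groups. Sketching every group separately gives a $(1+\eps)$-approximation but multiplies the space by $\ell$. Ignoring the labels keeps the space small but gives only an $O(\sqrt\ell)$-approximation. Neither is satisfactory when the groups are numerous, as when they are users, regions, or intersections of attributes.

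The difficulty is that the rows of different groups are interleaved. We may learn that a group is the worst served only after most of its rows have gone by.

\paragraph{The model.}
The stream consists of at most $n$ pairs $(i_t,\ba_t)$ in an arbitrary fixed order, where $n\ge2$ is known. The pair at time $t$ appends the row $\ba_t\in\{-\Delta,\ldots,\Delta\}^d$ to $\bA^{(i_t)}$. At the end, the algorithm must output a subspace from its memory, and be correct with probability at least $\frac23$. Space is measured in bits. We assume $\ell\ge2$ and write $N=nd\ell\Delta$. The notation $\tO(\cdot)$ and $\widetilde\Theta(\cdot)$ hides factors of $\poly(k,\frac1\eps,\log N)$.

\subsection{Our Contributions and Technical Overview}

\paragraph{Lower bounds.}
We first show that every constant approximation factor forces a polynomial overhead in the number of groups.

\begin{theorem}\label{thm:lb}
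Let $1\le h\le k\le k'$ be integers, let $\gamma\in(0,1)$, and let $d\ge 9hk'/\gamma$. Any one-pass algorithm that outputs a $\sqrt{h+1-\gamma}$-approximation of dimension at most $k'$ uses at least
\[\frac{\gamma}{36h^2}\cdot kd\,\ell^{1/h}\]
bits. This holds for streams of at most $k(\ell+d)$ rows with entries in $\{-1,0,1\}$.
\end{theorem}

The groups in the hard instance are the leaves of a tree of depth $h$, and the stream follows a random path down the tree. At each node it gives a fresh random matrix to each child, and only afterwards reveals which child comes next. An algorithm that cannot store the matrices of all $\ell^{1/h}$ children learns little about the one that matters. The last group thus collects $h$ units of avoidable error, and the stream ends by adding one unit of unavoidable noise.

\paragraph{An optimal one-pass algorithm.}
Our main result is that this obstruction is tight, in both the space and the approximation factor.

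\begin{theorem}\label{thm:main}
For every integer $1\le h\le\log_2\ell$ and every $\eps\in(0,1)$, there is a one-pass algorithm that outputs a $(1+\eps)\sqrt h$-approximation of dimension at most $k$ using
\[O\big(kd\,\ell^{1/h}\cdot\eps^{-4}\log^5N\big)+\tO(\ell+d)\]
bits of space.
\end{theorem}

The algorithm grows a small subspace $W$, called the \emph{core}. A sketch of $\tO(1)$ bits per group tells it the current cost of each group on $W$. We measure this cost in units of $\theta$, a value slightly above $\OPT$. If a group collects a full unit over some interval, then its rows in that interval contain a part of the optimal subspace that $W$ is missing. Adding a single randomly signed sum of these rows to $W$ then decreases a determinant potential in expectation. We call such a sum a \emph{probe}. With high probability, only $O(k\eps^{-2}\log N)$ probes are ever added.

We cannot maintain a probe for every group, so each group starts its probe at a random cost level. Few probed groups complete their level, since each one that does enlarges the core. It follows that few groups of any kind complete that level, and we can afford a higher sampling rate on the next one. After $h-1$ levels, so few groups remain that we can keep an accurate summary of all their later rows.

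There are two obstacles. First, the level of a group depends on the core, which depends on the groups that were sampled. We handle this with a union bound over the few possible histories of the core. Second, the output must have dimension $k$, and the usual step of solving the problem inside a bicriteria subspace would lose one more unit. We avoid that loss by extending the core with a few summaries, after which the summarized rows contribute almost nothing beyond their optimal cost.

An $\Omega(\ell)$ bound from set disjointness (Lemma~\ref{lem:linear}) completes the picture.

\begin{corollary}\label{cor:stair}
Fix an integer $h\ge1$ and a constant $\alpha\in(\sqrt h,\sqrt{h+1})$. If $k\ge h$ and $d\ge Ck$ for a sufficiently large constant $C=C(\alpha)$, then the one-pass space complexity of $\alpha$-approximation is $\widetilde\Theta(\ell+d\,\ell^{1/h})$.
\end{corollary}

For example, a separate sketch for each group is essentially necessary for every $\alpha<\sqrt2$. The space drops to $\ell+d\sqrt\ell$ just above $\sqrt2$, and stays there until $\sqrt3$. The two theorems also cover growing $h$. For $d=\ell$, $k=\lceil\log_2\ell\rceil$, and $N=\poly(\ell)$, they show that the best factor attainable in $\ell\cdot\poly(\log\ell)$ bits is $\Theta(\sqrt{\log\ell/\log\log\ell})$.

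\paragraph{Running time.}
The algorithm processes each row in polynomial time. Its last step is an exhaustive search, which fits in the stated space but takes time $2^{\poly(k,1/\eps,\log N)}$. Polynomial time should not be expected here, since constant-factor approximation is NP-hard even offline~\cite{BGK00,SVWZ24}. It becomes possible if we relax the rank, and Theorem~\ref{thm:lb} continues to apply to this relaxation.

\begin{theorem}\label{thm:bicrit}
The approximation factor and space bound of Theorem~\ref{thm:main} can be achieved in polynomial time by an algorithm whose output has dimension $k^2\cdot\poly(\frac1\eps,\log N)$.
\end{theorem}

\paragraph{Two passes and distributed inputs.}
Finally, the trade-off is specific to recovering a subspace in a single pass.

\begin{theorem}\label{thm:two}
With $\tO(\ell+d)$ bits of space, one pass suffices to estimate $\OPT$ within a factor $1+\eps$, and two passes suffice to output a $(1+\eps)$-approximation of dimension at most $k$. If each group is held by its own machine and randomness is shared, then a coordinator can compute such a subspace in two rounds with $\tO(\ell+d)$ bits of total communication.
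\end{theorem}

By Lemma~\ref{lem:linear}, $\Omega(\ell+d)$ bits are needed to output a constant-factor approximation in any constant number of passes.

\subsection{Related Work}
Fair PCA was introduced by \cite{STM18} and developed by \cite{TSS19}. Our objective is the one studied in \cite{SVWZ24}. These works consider offline inputs. The fair streaming PCA of \cite{LCYY23} concerns a different goal, namely hiding a sensitive attribute, and assumes that the rows are random samples. To our knowledge, no trade-off better than the two immediate solutions above had been established for general interleaved groups.

If every group has one row, the problem is $\ell_\infty$ subspace approximation. For that case, \cite{EKM24} gave a one-pass $\poly(k,\log N)$-approximation in $\tO(d)$ space, building on \cite{WY22}. They also proved a lower bound linear in the number of points for strong coresets of distortion $O(\sqrt{k/\log n})$. Kerber and Raghvendra~\cite{KR15} used random projections to estimate the optimal value for $n$ points in $\tO(n+d)$ space. The estimation part of Theorem~\ref{thm:two} extends their approach to groups of unbounded size.

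The closest precedent for the shape of our trade-off comes from outside linear algebra. Konrad~\cite{Kon21} considered a bipartite graph stream in which one of $n$ vertices has degree at least $D$. He showed how to report a vertex together with $D/c$ of its neighbors in space roughly $n+n^{1/c}D$, with a nearly matching lower bound. His algorithm samples vertices as their degrees cross successive thresholds, and our sampling by levels uses the same idea. In his problem degrees only increase, and one successful sample ends the search. Here the samples change the costs of all groups, and one subspace must serve every group. Our lower bound is a chain of indexing problems, in the spirit of \cite{CDK19,Kon21}.

Several other ingredients have known antecedents. Growing a small span until it contains a near-optimal subspace is the method of \cite{DV07,SV12}. Determinant potentials are standard in online row sampling~\cite{CMP16,BDM20}. Treating integer inputs of rank below $2k$ separately follows \cite{CW09,BWZ16}.

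\subsection{Preliminaries}
Vectors are rows unless stated otherwise. We write $\row(\bM)$ for the row space of $\bM$, $\|\bM\|_2$ for its spectral norm, and $\bQ_W=\bI-\bP_W$. The matrix $\bA$ consists of all rows of the stream, and $\bA^{(i)}_{\le t}$ consists of the rows of group $i$ up to time $t$. Note that $n\|\bA\|_F^2\le N^2$. We fix an optimal subspace $V^*$ of dimension $k$, with projection $\bP^*$. We may assume that $1/\eps$ is a large integer, and it suffices to prove guarantees with $1+O(\eps)$ in place of $1+\eps$.

A \emph{segment} is the nonempty matrix of rows that one group receives during an interval of time. A segment is determined by the arrival times of its first and last rows, so there are at most $n^2$ segments. Every segment $\bC$ satisfies $\cost(\bC,V^*)\le\OPT$.

\begin{lemma}\label{lem:scale}
If $\OPT>0$, then $\OPT\ge N^{-2k-1}$. If $\rank(\bA)\ge2k$, then $\OPT\ge N^{-3}$.
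\end{lemma}
\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\bA^\top\bA$. Then $\lambda_1\le N^2$ and $\lambda_{k+1}\le\ell\cdot\OPT$. If $\bA$ has $q>k$ independent rows, their Gram determinant is a positive integer, so $1\le\lambda_1^k\lambda_{k+1}^{q-k}$ by interlacing. Take $q=k+1$ and $q=2k$.
\end{proof}

We use two published results, in addition to basic information theory.

\begin{theorem}[\cite{CNW16}]\label{thm:amm}
Let $\bM$ be a matrix with $\|\bM\|_2\le1$ and $\|\bM\|_F^2\le q$, where $q\ge1$. Let $\mathbf\Pi$ have independent uniform entries $\pm1/\sqrt r$ and $r\ge C\eps^{-2}(q+\log\frac1\delta)$ rows, for a universal constant $C$. Then $\|\bM^\top\mathbf\Pi^\top\mathbf\Pi\bM-\bM^\top\bM\|_2\le\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[\cite{Gro09,Jay09}]\label{thm:disj}
Suppose $t$ players hold subsets of a universe of size $u$. The sets are either pairwise disjoint, or have one element common to all and are otherwise disjoint. Distinguishing these cases with probability $\frac23$ requires $\Omega(u/t)$ bits of communication.
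\end{theorem}

\section{Socially Fair Low-Rank Approximation in One Pass}

\subsection{Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $q=\lfloor k/h\rfloor$ and $b=\lfloor\ell^{1/h}\rfloor$. Index $b^h$ of the groups by the strings in $[b]^h$, and leave the others empty. Draw independent uniform matrices $\bX_{j,c}\in\{\pm1\}^{q\times d}$ for $j\in[h]$ and $c\in[b]$, and an independent uniform string $J\in[b]^h$. The stream has $h+1$ phases.
\begin{itemize}
\item In phase $j\le h$, for each $c\in[b]$, every group whose index starts with $(J_1,\ldots,J_{j-1},c)$ receives the rows of $\bX_{j,c}$.
\item In phase $h+1$, group $J$ receives $q$ copies of each standard basis vector.
\end{itemize}
Write $\bY_j=\bX_{j,J_j}$. The rows of $\bY_1,\ldots,\bY_h$ span a subspace of dimension at most $k$. A group other than $J$ has at most $q$ rows outside this subspace, each of squared norm $d$. Group $J$ has only its last $qd$ unit vectors outside it. Hence $\OPT\le qd$.

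For any $V$ of dimension at most $k'$,
\[\cost(\bA^{(J)},V)\ge(h+1)qd-qk'-\sum_{j=1}^h\|\bY_j\bP_V\|_F^2.\]
Consider an algorithm with $s$ bits of memory, and fix its random bits so that it succeeds with probability at least $\frac23$ on this distribution. Its output $V$ then satisfies
\begin{equation}\label{eq:capture}
\sum_{j=1}^h\E\|\bY_j\bP_V\|_F^2\ge\tfrac23(\gamma qd-qk').
\end{equation}

We now bound each term from above. Let $M_j$ be the memory state after phase $j$. Let $Z_j$ consist of all the random choices other than $J_j$ and $\bX_{j,1},\ldots,\bX_{j,b}$. The output is determined by $(M_j,J_j,Z_j)$. The matrix $\bY_j$ is independent of $(J_j,Z_j)$, and $J_j$ is independent of $(M_j,Z_j,\bX_{j,1},\ldots,\bX_{j,b})$. Measuring mutual information in nats,
\[I(\bY_j;V)\le I(\bY_j;M_j\mid J_j,Z_j)=\frac1b\sum_{c=1}^bI(\bX_{j,c};M_j\mid Z_j)\le\frac{s\ln2}{b}.\]
The last step uses that the matrices $\bX_{j,c}$ are independent given $Z_j$.

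For a fixed projection $\bP$ of rank at most $k'$, a uniform sign vector $\by$, and a standard Gaussian vector $\mathbf g$,
\[\E\,e^{\|\by\bP\|^2/4}=\E\,e^{\langle\mathbf g\bP,\by\rangle/\sqrt2}\le\E\,e^{\|\mathbf g\bP\|^2/4}\le2^{k'/2}.\]
The Donsker--Varadhan inequality states that $\E f(\bY_j,V)\le I(\bY_j;V)+\ln\E\,e^{f(\bY',V)}$, where $\bY'$ is an independent copy of $\bY_j$. Taking $f(\bY,V)=\|\bY\bP_V\|_F^2/4$ gives
\[\E\|\bY_j\bP_V\|_F^2\le4\ln2\cdot\Big(\frac sb+\frac{qk'}2\Big)\le\frac{3s}b+2qk'.\]
Combining this with \eqref{eq:capture}, we get $3hs/b\ge\frac23\gamma qd-3hqk'\ge\frac13\gamma qd$. The theorem follows from $q\ge k/(2h)$ and $b\ge\ell^{1/h}/2$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $d>k$. Any $p$-pass algorithm that outputs an $\alpha$-approximation of dimension at most $k$ uses $\Omega(\ell/(p\alpha^8))$ bits, and also at least $d-k-1$ bits.
\end{lemma}
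\begin{proof}
Let $q=\lceil3\alpha^2\rceil$, and take an instance of Theorem~\ref{thm:disj} with $t=q^2$ players and universe $\{2,\ldots,\ell\}$. Group $1$ receives $q$ copies of each of $\be_2,\ldots,\be_{k+1}$. Each player appends $\be_1$ to every group in its set. Let $V$ be a correct output.

If the sets are disjoint, then $\OPT\le1$, so $\sum_{j=2}^{k+1}\cost(\be_j,V)\le\alpha^2/q\le\frac13$. Since $\dim V\le k$, we have $\sum_{j=1}^{k+1}\cost(\be_j,V)\ge1$, and therefore $\cost(\be_1,V)\ge\frac23$. If the sets intersect, then $\OPT\le q$ and some group has $q^2$ copies of $\be_1$, so $\cost(\be_1,V)\le\frac13$. An algorithm with $s$ bits thus gives a protocol with $O(pts)$ bits, which proves the first bound.

For the second, stream a single uniform sign vector. The output must contain it, and a $k$-dimensional subspace contains at most $2^k$ sign vectors. Hence $2^s\cdot2^k\ge\frac23\cdot2^d$.
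\end{proof}

\subsection{Sketches and Structural Properties}\label{sec:tools}
For a sufficiently large constant $C$, set
\[\beta=\frac{\eps^2}{96},\qquad K=\left\lceil\frac{k\ln(1+N^5)+5}{\beta}\right\rceil,\qquad r=\left\lceil C\Big(\frac k\eps+\log N\Big)\right\rceil,\qquad m=\left\lceil\frac{CKr}{\eps^2}\right\rceil.\]
Draw $\bT\in\{\pm1\}^{r\times d}$, $\bS\in\{\pm1/\sqrt m\}^{d\times m}$, and signs $y_1,\ldots,y_n$, all uniformly and independently. We store $\bT$ and $\bS$. The sign $y_t$ is needed only at time $t$.

The \emph{probe} of a segment $\bC$ is the vector $\sum_ty_t\ba_t$, summed over the rows of $\bC$. Its \emph{summary} is the $r\times d$ matrix $\bB(\bC)=\bT\bC^\top\bC$. Both can be maintained as the rows arrive, and both have integer entries of $O(\log N)$ bits.

\begin{lemma}\label{lem:T}
With probability at least $0.99$, every segment $\bC$ satisfies
\[\|\bC\bQ_{\row(\bB(\bC))}\|_2^2\le\frac{\eps\,\OPT}{4k},\]
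and $\row(\bB(\bC))=\row(\bC)$ whenever $\rank(\bC)<2k$.
\end{lemma}
\begin{proof}
Fix $\bC$ and let $\mathbf\Sigma=\bC^\top\bC$. We apply Theorem~\ref{thm:amm} with $\mathbf\Pi=\bT/\sqrt r$, accuracy $\frac12$, and $\delta=1/(100n^2)$, and then take a union bound over the segments.

If $\rank(\bC)<2k$, take $\bM=\bP_{\row(\bC)}$. Then $\bT$ is injective on the range of $\mathbf\Sigma$, so the two row spaces agree and both claims hold.

Otherwise $\mu=\eps\OPT/(4k)$ is positive, and we take $\bM=\mathbf\Sigma(\mathbf\Sigma^2+\mu^2\bI)^{-1/2}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathbf\Sigma$ satisfy $\sum_{j>k}\lambda_j\le\OPT$. Thus $\|\bM\|_2\le1$ and
\[\|\bM\|_F^2=\sum_j\frac{\lambda_j^2}{\lambda_j^2+\mu^2}\le k+\sum_{j>k}\frac{\lambda_j}{2\mu}\le k+\frac{2k}\eps.\]
Let $\bx$ be a column vector with $\bT\mathbf\Sigma\bx=0$. Evaluating the guarantee at $(\mathbf\Sigma^2+\mu^2\bI)^{1/2}\bx$ gives $\|\mathbf\Sigma\bx\|^2\le\frac12(\|\mathbf\Sigma\bx\|^2+\mu^2\|\bx\|^2)$. Hence $\|\mathbf\Sigma\bx\|\le\mu\|\bx\|$, and $\|\bC\bx\|^2\le\mu\|\bx\|^2$.
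\end{proof}

Call a subspace \emph{admissible} if it is spanned by at most $K$ probes and the rows of at most $K$ summaries. Define the estimated cost
\[\est(\bC,V)=\cost(\bC\bS,V\bS),\qquad\text{where }V\bS=\{\bv\bS:\bv\in V\}.\]
Like the true cost, it is additive over the rows of $\bC$ and does not increase when $V$ grows.

\begin{lemma}\label{lem:S}
With probability at least $0.99$, for every admissible $U$, every subspace $V\subseteq U$, and every segment $\bC$,
\[(1-\eps)\cost(\bC,V)\le\est(\bC,V)\le(1+\eps)\cost(\bC,V).\]
\end{lemma}
\begin{proof}
Fix $\bT$ and the signs. There are at most $n(n^2+1)^{2K}$ subspaces of the form $U+\row(\ba_t)$ with $U$ admissible, each of dimension at most $K(r+1)+1$. Apply Theorem~\ref{thm:amm} to an orthonormal basis of each. With probability $0.99$, the map $\bS$ preserves all squared lengths in all of them within $1\pm\eps$. It then preserves $\min_{\bv\in V}\|\ba_t-\bv\|^2$ within the same factor, and we sum over the rows of $\bC$.
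\end{proof}

Let $\mathcal E$ be the event that the conclusions of Lemmas~\ref{lem:T} and~\ref{lem:S} both hold. For each group we maintain the $m\times m$ matrix $\bG_i=(\bA^{(i)}_{\le t}\bS)^\top(\bA^{(i)}_{\le t}\bS)$, which takes $\tO(1)$ bits. It gives $\est(\bA^{(i)}_{\le t},V)=\tr(\bG_i\bQ_{V\bS})$. After scaling $\bS$ by $\sqrt m$, all computations below can be done in exact rational arithmetic on numbers of $\tO(1)$ bits.

\begin{lemma}\label{lem:search}
Assume $\mathcal E$, and let $\bM$ be a stack of at most $K$ probes and $K$ summaries. Given $\bM\bS$ and the final matrices $\bG_i$, we can use $\tO(1)$ additional bits to find a matrix $\bD$ with at most $k$ rows such that
\[\max_i\est(\bA^{(i)},\row(\bD\bM))^{1/2}\le\min_{\substack{V\subseteq\row(\bM)\\ \dim V\le k}}\ \max_i\est(\bA^{(i)},V)^{1/2}+\eps\sqrt\OPT.\]
\end{lemma}
\begin{proof}
It suffices to find a suitable subspace of $U'=\row(\bM\bS)$ and write its basis as $\bD\bM\bS$. If $\dim U'\le k$, take $U'$ itself. Otherwise $\rank(\bA)>k$, so $\OPT\ge N^{-2k-1}$.

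Compute an orthogonal rational basis of $U'$, scaled to have lengths in $[1,2)$. Let $1/\xi=\lceil4kmN^{k+2}/\eps\rceil$. Enumerate all $k$-tuples of vectors whose coordinates in this basis are multiples of $\xi$ in $[-1,1]$, and keep the tuple with the best span. An orthonormal basis of any competing subspace, padded with zero vectors, is within Frobenius distance $2\xi\sqrt{km}$ of one of these tuples. Since $\|\bA^{(i)}\bS\|_F\le2N$, the rounding increases each unsquared error by at most $4\xi N\sqrt{km}\le\eps\sqrt\OPT$.
\end{proof}

We next measure how much of the optimal solution is missing from a subspace $W$. Define
\[\gain(\bC,W)=\|\bC\bQ_W\|_F^2-\|\bC(\bI-\bP^*)\bQ_W\|_F^2.\]
This quantity is additive over the rows of $\bC$. It appears only in the analysis.

\begin{lemma}\label{lem:gain}
Let $\bC$ be a segment, and let $V_W$ be the projection of $V^*$ onto $W$. Then
\[\cost(\bC,W)-\OPT\le\gain(\bC,W)\le\cost(\bC,W)\quad\text{and}\quad\cost(\bC,V_W)\le\OPT+\gain(\bC,W).\]
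\end{lemma}
\begin{proof}
The term subtracted in the definition lies in $[0,\OPT]$, which gives the first claim. For the second, the rows of $\bC\bP^*\bP_W$ lie in $V_W$, and
\[\|\bC-\bC\bP^*\bP_W\|_F^2=\|\bC\bQ_W\|_F^2+\|\bC(\bI-\bP^*)\bP_W\|_F^2=\cost(\bC,V^*)+\gain(\bC,W).\qedhere\]
\end{proof}

For the rest of this subsection, assume $\rank(\bA)\ge2k$. Let the rows of $\bV\in\mathbb{R}^{k\times d}$ be an orthonormal basis of $V^*$, let $\eta=\OPT/N^2\ge N^{-5}$, and define
\[\Phi(W)=\det(\eta\bI+\bV\bQ_W\bV^\top).\]
The potential does not increase when $W$ grows. By its definition and the choice of $K$,
\begin{equation}\label{eq:range}
\eta^k\le\Phi(W)\le(1+\eta)^k\qquad\text{and}\qquad(1-\beta)^K(1+\eta)^k\le e^{-5}\eta^k.
\end{equation}

\begin{lemma}\label{lem:progress}
Fix a subspace $W$ and a segment $\bC$ with $\gain(\bC,W)\ge\eps\OPT$.
\begin{enumerate}
\item[(a)] For a uniform sign vector $\by$, we have $\E\,\Phi(W+\row(\by\bC))\le(1-\beta)\Phi(W)$.
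\item[(b)] If $\mathcal E$ holds, then $W'=W+\row(\bB(\bC))$ satisfies $\Phi(W')\le(1-\beta)\Phi(W)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bX=\bC\bQ_W$, $\bL=\bC\bP^*\bQ_W$, and $\nu=\OPT+\|\bL\|_F^2$. Since $\|\bX-\bL\|_F^2\le\OPT$, we have $\|\bX\|_F^2\le2\nu$. Moreover,
\[2\langle\bX,\bL\rangle=\gain(\bC,W)+\|\bL\|_F^2\ge\eps\OPT+\|\bL\|_F^2.\]
Set $\bZ=\bX$ in case (a), and $\bZ=\bX\bP_{W'}$ in case (b). In case (b) we have $\bX-\bZ=\bC\bQ_{W'}$. As $\bL$ has rank at most $k$, Lemma~\ref{lem:T} gives
\[|\langle\bX-\bZ,\bL\rangle|\le\|\bC\bQ_{W'}\|_2\cdot\sqrt k\,\|\bL\|_F\le\tfrac12\sqrt{\eps\OPT}\,\|\bL\|_F\le\tfrac14\big(\eps\OPT+\|\bL\|_F^2\big).\]
So in both cases the rows of $\bZ$ are orthogonal to $W$, and
\begin{equation}\label{eq:Z}
\|\bZ\|_F^2\le2\nu,\qquad\langle\bZ,\bL\rangle\ge\eps\nu/4.
\end{equation}

For a fresh uniform sign vector $\by$, put $\bz=\by\bZ$, $\bu=\by\bL$, and
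\[\rho=\frac{\langle\bz,\bu\rangle^2}{\|\bz\|^2\,(\OPT+\|\bu\|^2)},\]
with $\rho=0$ if $\bz=0$. We claim that $\Phi(W+\row(\bz))\le(1-\rho)\Phi(W)$. Suppose $\bz\ne0$, and let $\bM=\eta\bI+\bV\bQ_W\bV^\top$ and $\bw=\bz\bV^\top/\|\bz\|$. Adding $\bz$ to $W$ replaces $\bM$ by $\bM-\bw^\top\bw$, which multiplies the determinant by $1-\bw\bM^{-1}\bw^\top$. Now let $\bc=\by\bC\bV^\top$, so that $\bu=\bc\bV\bQ_W$ and $\|\bc\|^2\le n\|\bC\|_F^2\le N^2$. Then
\[\langle\bc,\bw\rangle=\frac{\langle\bu,\bz\rangle}{\|\bz\|},\qquad\bc\bM\bc^\top=\eta\|\bc\|^2+\|\bu\|^2\le\OPT+\|\bu\|^2.\]
By Cauchy--Schwarz, $\langle\bc,\bw\rangle^2\le(\bc\bM\bc^\top)(\bw\bM^{-1}\bw^\top)$. Thus $\bw\bM^{-1}\bw^\top\ge\rho$, which proves the claim.

It remains to bound $\E\rho$. Every matrix $\bD$ satisfies $\E\|\by\bD\|^4\le3\|\bD\|_F^4$. Therefore
\[\E\big[\|\bz\|^2(\OPT+\|\bu\|^2)\big]\le\|\bZ\|_F^2\big(\OPT+3\|\bL\|_F^2\big)\le6\nu^2.\]
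Since $\E\langle\bz,\bu\rangle=\langle\bZ,\bL\rangle$, Cauchy--Schwarz and \eqref{eq:Z} give $(\eps\nu/4)^2\le6\nu^2\,\E\rho$. Hence $\E\rho\ge\beta$. In case (a), $W+\row(\bz)=W+\row(\by\bC)$. In case (b), $W+\row(\bz)\subseteq W'$ for every $\by$. Both statements follow.
\end{proof}

\begin{corollary}\label{cor:extend}
Assume $\mathcal E$. For any subspace $W$ and any family of segments, we can add the summaries of fewer than $K$ of them to $W$ so that the resulting subspace $U$ has $\gain(\bC,U)<\eps\OPT$ for every $\bC$ in the family.
\end{corollary}
\begin{proof}
While some segment violates the conclusion, add its summary. By Lemma~\ref{lem:progress}(b) and \eqref{eq:range}, this cannot happen $K$ times.
\end{proof}

\subsection{\texorpdfstring{$(1+\eps)\sqrt h$}{(1+eps)sqrt(h)}-Approximation Algorithm}
Let $b$ be the least power of two that is at least $\ell^{1/h}$, and let $b'$ be the least power of two that is at least $\max(1,b/k)$. Each group $i$ draws an independent \emph{delay} $\sigma_i\in\{0,\ldots,h-1\}$ with $\Pr[\sigma_i\le j]=p_j$, where
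\[p_{h-1}=1,\qquad p_j=\frac{1}{b'\,b^{\,h-2-j}}\quad\text{for }0\le j\le h-2.\]
A group is \emph{idle}, \emph{probed}, or \emph{recorded}. In addition to $\bG_i$, we store one vector for a probed group and one summary for a recorded group. Algorithm~\ref{alg:main} describes the transitions for a guess $\tau$ of $\OPT$.

\begin{algorithm}[!htb]
\caption{One pass with guess $\tau$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\theta\gets(1+\eps)^2\tau$ and $W\gets\{0\}$; all groups are idle
\FOR{each arrival $(i,\ba_t)$}
\STATE Update $\bG_i$ and compute $c\gets\est(\bA^{(i)}_{\le t},W)$
\IF{$i$ is idle and $c\ge\sigma_i\theta$}
\STATE If $\sigma_i\le h-2$, make $i$ probed with $\bz_i\gets0$; otherwise make $i$ recorded with $\bB_i\gets0$
\ENDIF
\IF{$i$ is probed}
\STATE $\bz_i\gets\bz_i+y_t\ba_t$
\IF{$c\ge(\sigma_i+1)\theta$}
\STATE $W\gets W+\row(\bz_i)$, and make $i$ recorded with $\bB_i\gets0$ \hfill(a \emph{core update})
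\ENDIF
\ENDIF
\IF{$i$ is recorded}
\STATE $\bB_i\gets\bB_i+\bT\ba_t^\top\ba_t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $R=\lceil K\ln(n^2+1)+\ln(100h)\rceil$. We abandon a run at its $K$-th core update, or when it violates either of the budgets
\begin{equation}\label{eq:budget}
\#\{\text{groups ever probed}\}\le K+100kb+hRb,\qquad\#\{\text{recorded groups}\}\le K+Rb'.
\end{equation}
The next two lemmas show that a run with $\tau\ge\OPT$ is unlikely to be abandoned. In both, we consider the run that ignores \eqref{eq:budget} and stops only at its $K$-th core update.

\begin{lemma}\label{lem:updates}
Suppose $\rank(\bA)\ge2k$ and $\tau\ge\OPT$. The probability that $\mathcal E$ holds and $K$ core updates occur is at most $e^{-5}$.
\end{lemma}
\begin{proof}
Consider a core update by group $i$, with $W$ the core just before it. Let $\bF$ consist of the rows that left $i$ idle, and let $\bC$ be the segment whose probe is added. If $\bF$ is nonempty, the test in line~4 failed at its last row. The core only grows, so $\est(\bF,W)\le\sigma_i\theta$. The test in line~9 succeeded, so $\est(\bC,W)\ge\theta$. On $\mathcal E$ this gives $\cost(\bC,W)\ge(1+\eps)\OPT$, and hence $\gain(\bC,W)\ge\eps\OPT$ by Lemma~\ref{lem:gain}. Call an update \emph{productive} if this last inequality holds. It suffices to bound the probability of $K$ productive updates, and we do so without conditioning on $\mathcal E$.

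Fix $\bS$, $\bT$, and the delays. The signs affect the decisions of the algorithm only through probes that have entered the core. We may therefore reveal the signs of a segment only at its update. The signs revealed in earlier updates determine the next segment and whether its update is productive. Each group makes at most one update, so the signs of the next segment are still uniform.

Let $\Psi_q$ be the potential of the core after update $q$ if the first $q$ updates occur and are productive, and let $\Psi_q=0$ otherwise. Lemma~\ref{lem:progress}(a) gives $\E\Psi_q\le(1-\beta)\E\Psi_{q-1}$. By \eqref{eq:range}, $\E\Psi_K\le e^{-5}\eta^k$, whereas $\Psi_K\ge\eta^k$ whenever it is nonzero.
\end{proof}

\begin{lemma}\label{lem:budget}
The probability that fewer than $K$ core updates occur and \eqref{eq:budget} is violated is at most $0.02$.
\end{lemma}
\begin{proof}
If $h=1$, no group is probed and $\ell\le b\le Rb'$. So assume $h\ge2$. Fix $\bS$, $\bT$, and all the signs, leaving only the delays random.

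A \emph{history} $\omega$ is a set of fewer than $K$ segments, and its \emph{owners} are the groups to which they belong. There are at most $(n^2+1)^K$ histories. Let $W_t^\omega$ be the span of the probes of those segments of $\omega$ that end by time $t$. For $1\le j\le h-1$, define
\[H_j(\omega)=\big\{i:\ i\text{ is not an owner of }\omega,\text{ and }\est(\bA^{(i)}_{\le t},W_t^\omega)\ge j\theta\text{ for some }t\big\}.\]
For fixed $\omega$, this set does not depend on the delays.

Call $(\omega,j)$ \emph{bad} if $H_j(\omega)$ has no member with delay less than $j$ and more than $Rp_j/p_{j-1}$ members with delay $j$. Condition on which members have delay at most $j$. Each of them independently has delay less than $j$ with probability $p_{j-1}/p_j$. Thus $(\omega,j)$ is bad with probability at most $e^{-R}$, and with probability at least $0.99$ no pair is bad. Also, the expected number of groups with delay $0$ is $\ell p_0\le b^2/b'\le kb$. With probability at least $0.99$, there are at most $100kb$ of them. Assume both events.

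Now let $\omega$ be the set of segments whose probes actually enter the core, so that $W_t^\omega$ is the core after time $t$. Consider a group $i$ that is not an owner.
\begin{itemize}
\item Suppose $\sigma_i<j$. Then $\sigma_i\le h-2$ and $i$ never makes an update, so $c<(\sigma_i+1)\theta\le j\theta$ at each of its arrivals. Its estimated cost cannot increase between arrivals. Hence $i\notin H_j(\omega)$.
\item Suppose $\sigma_i=j$ and $i$ stops being idle at time $t$. Then $c\ge j\theta$, and the core does not change at time $t$. Hence $i\in H_j(\omega)$.
\end{itemize}
Since $(\omega,j)$ is not bad, at most $Rp_j/p_{j-1}$ non-owners with delay $j$ ever stop being idle. This bound equals $Rb$ for $1\le j\le h-2$, and $Rb'$ for $j=h-1$. A non-owner can be recorded only if its delay is $h-1$. Adding the owners and the groups with delay $0$ gives \eqref{eq:budget}.
\end{proof}

At the end of the stream, split $\bA^{(i)}$ into the rows $\bC_i$ that were added to $\bB_i$ and the earlier rows $\bF_i$. Either part may be empty. If $\bF_i$ is nonempty, its last row left the group either idle, with $c<\sigma_i\theta$, or probed, with $c<(\sigma_i+1)\theta$ and $\sigma_i\le h-2$. In all cases, the final core satisfies
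\begin{equation}\label{eq:prefix}
\est(\bF_i,W)\le(h-1)\theta\qquad\text{for every }i\in[\ell].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} in parallel for all guesses $\tau=N^{-3}(1+\eps)^j$, $j\ge0$, up to $2N^2$. The runs share $\bS$, $\bT$, the signs, and the matrices $\bG_i$. Separately, keep linearly independent rows of the stream until $2k$ have been found. If fewer are found, they span $\row(\bA)$, which contains an optimal solution. A single row is a probe up to sign, so Lemmas~\ref{lem:S} and~\ref{lem:search} then give a $(1+O(\eps))$-approximation.

Otherwise, go through every surviving run and every set $J$ of at most $K$ groups recorded in that run. Apply Lemma~\ref{lem:search} to the admissible subspace
\[U_J=W+\sum_{i\in J}\row(\bB_i).\]
Output the resulting subspace whose largest estimated cost is smallest.

\emph{Correctness.} By Lemma~\ref{lem:scale}, some guess satisfies $\OPT\le\tau\le(1+\eps)\OPT$. By Lemmas~\ref{lem:T}, \ref{lem:S}, \ref{lem:updates}, and~\ref{lem:budget}, with probability at least $0.95$ the event $\mathcal E$ holds and this run survives. Corollary~\ref{cor:extend} provides a set $J$ with $\gain(\bC_i,U_J)<\eps\OPT$ for all $i$. Let $V$ be the projection of $V^*$ onto $U_J$, so that $\dim V\le k$. By Lemma~\ref{lem:gain}, Lemma~\ref{lem:S}, and \eqref{eq:prefix}, every group satisfies
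\begin{align*}
\cost(\bA^{(i)},V)&\le\OPT+\gain(\bF_i,U_J)+\gain(\bC_i,U_J)\\
&\le\OPT+\cost(\bF_i,W)+\eps\OPT\\
&\le(1+\eps)\OPT+\frac{(h-1)\theta}{1-\eps}\ \le\ (1+O(\eps))\,h\cdot\OPT.
\end{align*}
Lemma~\ref{lem:S} applies to all candidates from all runs. Together with Lemma~\ref{lem:search}, it shows that the output also has cost at most $(1+O(\eps))h\cdot\OPT$ on every group.

\emph{Space.} We have $K\le R=O(k\eps^{-2}\log^2N)$, $r=O(k\eps^{-1}\log N)$, $h\le\log_2N$, and $b'\le1+2b/k$. By \eqref{eq:budget}, the number of $d$-dimensional vectors stored by one run is
\[O\big(hRb+r(K+Rb')\big)=O\big(k\,\ell^{1/h}\eps^{-3}\log^3N\big)+\tO(1).\]
Each takes $O(d\log N)$ bits, and there are $O(\eps^{-1}\log N)$ runs. The matrices $\bS$, $\bT$, and $\bG_i$, the delays and states, the independent rows, and the final search take $\tO(\ell+d)$ further bits.
\end{proof}

Corollary~\ref{cor:stair} follows from Theorem~\ref{thm:main} with $\eps=\alpha/\sqrt h-1$, Theorem~\ref{thm:lb} with $\gamma=h+1-\alpha^2$ and $k'=k$, and Lemma~\ref{lem:linear}.

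\subsection{Bicriteria Algorithm}
Only the final search takes more than polynomial time. If a larger rank is allowed, a greedy step can replace it.

\begin{proof}[Proof of Theorem~\ref{thm:bicrit}]
If $\rank(\bA)<2k$, output $\row(\bA)$. Otherwise, in each surviving run, start from $U=W$ and repeat the following step at most $K$ times: if some recorded group has $\est(\bA^{(i)},U)\ge h\theta$, add $\row(\bB_i)$ to $U$. Among the resulting subspaces, output the one whose largest estimated cost is smallest. Its dimension is at most $K(r+1)$.

Assume $\mathcal E$ and that the run with $\OPT\le\tau\le(1+\eps)\OPT$ survives. In this run, \eqref{eq:prefix} shows that any group with $\est(\bA^{(i)},U)\ge h\theta$ has $\est(\bC_i,U)\ge\theta$. Such a group is recorded and has $\gain(\bC_i,U)\ge\eps\OPT$. By Lemma~\ref{lem:progress}(b) and \eqref{eq:range}, the loop ends after fewer than $K$ steps, with every estimated cost below $h\theta$. By Lemma~\ref{lem:S}, the output has cost at most $h\theta/(1-\eps)$ on every group.
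\end{proof}

\section{Socially Fair Low-Rank Approximation in Two Passes}
By Corollary~\ref{cor:extend}, the summaries of a few groups span a near-optimal solution. We use the first pass to identify these groups and the second to collect their summaries.

\begin{algorithm}[!htb]
\caption{$(1+\eps)$-approximation in two passes}\label{alg:two}
\begin{algorithmic}[1]
\STATE First pass: for each group, compute $\bG_i$ and the $r\times m$ matrix $\bB(\bA^{(i)})\bS$
\STATE For each $J\subseteq[\ell]$ with $|J|\le K$, let $\bM_J$ be the stack of the summaries $\bB(\bA^{(i)})$ for $i\in J$, and apply Lemma~\ref{lem:search} to $\bM_J\bS$
\STATE Keep the pair $(J,\bD)$ that minimizes $\max_i\est(\bA^{(i)},\row(\bD\bM_J))$
\STATE Second pass: compute $\bM_J$ and return $\row(\bD\bM_J)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
A row $\ba$ contributes $(\bT\ba^\top)(\ba\bS)$ to $\bB(\bA^{(i)})\bS$. The first pass of Algorithm~\ref{alg:two} therefore stores $\tO(1)$ bits per group, besides $\bS$ and $\bT$. Lines~2 and~3 use only this information. The second pass stores $\tO(d)$ bits.

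Assume $\mathcal E$. If $\rank(\bA)\ge2k$, apply Corollary~\ref{cor:extend} to $W=\{0\}$ and the nonempty matrices $\bA^{(i)}$. By Lemma~\ref{lem:gain}, some $\row(\bM_J)$ contains a subspace of dimension at most $k$ with cost at most $(1+\eps)\OPT$ on every group. If $\rank(\bA)<2k$, Lemma~\ref{lem:T} shows that fewer than $2k\le K$ of the summaries span $\row(\bA)$, so the same conclusion holds. By Lemmas~\ref{lem:S} and~\ref{lem:search}, the output is a $(1+O(\eps))$-approximation. Its largest true cost is at least $\OPT$, so the value found in line~3 is $(1\pm O(\eps))\OPT$. That value is known after one pass.

In the distributed setting, machine $i$ first sends $\bG_i$ and $\bB(\bA^{(i)})\bS$. The coordinator executes lines~2 and~3, and then requests the summaries of the at most $K$ machines in $J$.
\end{proof}

\section{Conclusion}
We have determined how the space needed for socially fair low-rank approximation depends on the number of groups and the dimension. In one pass, an approximation factor between $\sqrt h$ and $\sqrt{h+1}$ costs about $\ell^{1/h}$ ordinary low-rank sketches, plus a small amount of memory per group. In two passes, the dependence on $\ell$ and $d$ is additive even for a $(1+\eps)$-approximation.

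Some cases remain open. Our matching lower bound needs $k\ge h$, so it does not determine the trade-off for $\alpha>\sqrt{k+1}$. We do not determine the space at the exact thresholds $\alpha=\sqrt h$, or the best power of $k$ in the additive term. It would also be interesting to understand streams in random order, and to know whether socially fair clustering and column subset selection have thresholds of the same kind.

\end{document}
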